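# Switching on Ridges: Geometric Convergence of Gradient-Difference Preconditioners on Structured Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGD optimizer builds its preconditioner from differences of successive gradients, and takes plain gradient steps wherever those differences fall below a threshold. We show that a threshold which decays with the learning rate separates the nonsmooth directions of an objective from the smooth ones. With exact subgradients and tuned parameters, this gives geometric convergence in two settings.

First, consider the sum of a smooth strongly convex function with condition number $\kappa$ and a separable Lipschitz convex function of $n$ variables. AGD itself, momentum included, reaches accuracy $\varepsilon$ in $(\kappa\sqrt n+\kappa^2)$ steps, up to polylogarithmic factors. The nonsmooth term and $\varepsilon$ enter only through logarithms. Without momentum, and under a strict complementarity condition, the convergence is linear and the switch identifies the active set.

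Second, consider a possibly nonconvex function with a nondegenerate local minimizer on a curved ridge of codimension $k$. This covers generic locally Lipschitz semialgebraic functions. A restarted full-matrix variant converges locally in $O(k\log(1/\varepsilon))$ subgradient calls, with a constant that depends on conditioning but not on $n$. The best previous $n$-free bound for this class that we know of is $O(\log^3(1/\varepsilon))$. For convex functions with quadratic growth, longer stages make the linear convergence global.

## 1 Introduction

We study the problem
$$
\min_{w\in\mathbb R^n} f(w),
$$
where $f$ is locally Lipschitz and is available only through subgradients $g_t\in\partial f(w_t)$. Adaptive optimizers use updates of the form
$$
w_{t+1}=w_t-\alpha_tB_t^{-1}m_t,
$$
where $m_t$ averages past gradients and $B_t$ is a preconditioner. In AGD, Yue et al. [1] form $B_t$ from gradient differences and bound it below by a threshold $\delta$. The differences are meant to capture curvature, and the threshold is meant to choose between adaptive and SGD steps. Their convex rate, $O(1/\sqrt T)$, is that of SGD. It leaves open whether the switch ever makes a choice that provably helps.

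The choice matters most where the curvature is infinite. On $f(u,v)=u^2/2+|v|$, the step size for $v$ must decay geometrically, while the step size for $u$ must not. The gradient difference tells these directions apart, since it stays of order one across the ridge $v=0$ and vanishes along it. Such ridges are the usual shape of a nonsmooth minimizer [2, 3]. Table 1 summarizes the known rates.

**Table 1.** Oracle calls needed for objective error $\varepsilon$. Conditioning constants are omitted.

| Method | Objective | Calls |
|---|---|---|
| Subgradient method | strongly convex | $1/\varepsilon$ |
| Geometric step sizes [4] | convex, sharp in every direction | $\log(1/\varepsilon)$ |
| Cutting planes [5] | convex | $n\log(1/\varepsilon)$ |
| Survey descent [6], bundle-level [7] | strongly convex, finitely many smooth pieces | $\log(1/\varepsilon)$ |
| NTDescent [3] | typical ridge, local | $\log^3(1/\varepsilon)$ |
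| **AGD (Theorem 1)** | smooth strongly convex + separable | $\sqrt n\,\mathrm{polylog}(n/\varepsilon)$ |
| **Full-matrix variant (Theorem 2)** | typical ridge of codimension $k$, local | $k\log(1/\varepsilon)$ |

This paper makes three contributions.

- We prove global geometric convergence of AGD, down to any prescribed accuracy, on strongly convex objectives with separable nonsmoothness. The update of [1] is unchanged, except that $\delta$ follows the learning-rate schedule. No AMSGrad condition or projection is needed.
- We determine what the switch does on these objectives. Without momentum and under strict complementarity, it eventually selects adaptive steps exactly on the coordinates that sit at a kink.
- We prove that a restarted full-matrix variant converges locally linearly on curved ridges of unknown orientation, without convexity. Its rate does not depend on $n$.

All results concern exact subgradients and tuned parameters. Neither method uses function values, a line search, or a proximal map of the objective.

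### Notation

Norms are Euclidean or spectral unless marked otherwise, and $\|x\|_B^2=x^TBx$. Squares, roots, absolute values, quotients, maxima and inequalities of vectors act entrywise. The $i$-th entry of $x_t$ is $x_{t,i}$. We write $\partial f$ for the Clarke subdifferential and $x_{\mathcal U}=P_{\mathcal U}x$ for the orthogonal projection onto a subspace $\mathcal U$.

## 2 Related work

Rescaling space along differences of successive subgradients goes back to Shor's r-algorithm [8], whose rate on two-dimensional quadratics was established in [9]. That method and nonsmooth BFGS [10, 11] rely on line searches. Square-root preconditioners come from AdaGrad [12]. Versions driven by gradient differences appear in optimistic online learning [13, 14] and, for composite problems, in AdaGrad-Diff [15]. Lemma 3 below is a standard regret bound of this kind. Restarting on shrinking balls is also a known device [16].

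Ridges are formalized by partial smoothness [2] and by $\mathcal{VU}$ theory [17]. The closest work is that of Davis and Jiang [3], whose NTDescent needs $O(\log^3(1/\varepsilon))$ evaluations near a typical minimizer. Related Goldstein-type methods are studied in [18]. We use the regularity conditions of [3, 19], and we borrow from [19] the idea of comparing the iterates with gradient descent along the ridge.

## 3 Algorithm

### 3.1 Details of the two optimizers

**Algorithm 1: AGD with a decaying threshold.** Given $w_1,\beta_1,\beta_2,\eta,\delta_1,q$, set $m_0=\hat m_0=b_0=0$. For $t=1,2,\dots$:

1. Take $g_t\in\partial f(w_t)$, and set $\delta_t=\delta_1q^{t-1}$ and $\alpha_t=\eta\delta_t$.
2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, $\ \hat m_t=m_t/(1-\beta_1^t)$ and $s_t=\hat m_t-\hat m_{t-1}$.
3. Set $b_t=\beta_2b_{t-1}+(1-\beta_2)s_t^2$ and $\hat b_t=b_t/(1-\beta_2^t)$.
4. Set $w_{t+1}=w_t-\alpha_t\hat m_t/\max(\hat b_t^{1/2},\delta_t)$.

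**Auto switch.** Coordinate $i$ is in *SGD mode* if $\hat b_{t,i}\le\delta_t^2$, and in *adaptive mode* otherwise. In SGD mode its step size is the constant $\eta$. In adaptive mode its motion is scaled by $\alpha_t$, which decays geometrically. These are the two schedules that a ridge requires.

**Oblique ridges.** To treat ridges that are not aligned with the axes, we keep the outer products of the differences. We also use a smooth threshold, restarts in place of moving averages, and dual averaging on a ball.

**Algorithm 2: restarted full-matrix AGD.** Given $x_0$, $R_0$, $\eta$ and an even integer $T$, for $j=0,1,\dots$:

1. Set $R=2^{-j}R_0$, $\ \delta=R/\eta$, $\ w_1=x_j$ and $g_0=\bar g_0=0$.
2. For $t=1,\dots,T$, take $g_t\in\partial f(w_t)$, set $s_t=g_t-g_{t-1}$ and $\bar g_t=\bar g_{t-1}+g_t$, and compute
$$
B_t=\Big(\delta^2I+\sum_{l\le t}s_ls_l^T\Big)^{1/2},\qquad
w_{t+1}=\operatorname*{argmin}_{\|w-x_j\|\le3R}\ \langle\bar g_t+g_t,w\rangle+\frac{\|w-x_j\|_{B_t}^2}{2R}.
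$$
3. Let $x_{j+1}$ be the average of $w_{T/2+1},\dots,w_T$.

Each subproblem lives in the span of the current stage's subgradients. For fixed $T$, the memory and the work per step are therefore linear in $n$.

### 3.2 Comparison with other optimizers

**Comparison with a fixed threshold.** Take $f=u^2/2+|v|$ with $v$-subgradients $\pm1$. Run AGD with $\beta_1=0$, a fixed $\delta>0$ and any positive learning rates. Then $|v_{t+1}-v_t|\ge\alpha_t/\max(2,\delta)$, so linear convergence of the iterates forces $\sum_t\alpha_t<\infty$. But $u_{t+1}=(1-\eta_t)u_t$ with $0<\eta_t\le\alpha_t/\delta$. Hence $u_t$ has a nonzero limit unless it lands exactly on zero. The same argument applies to the subgradient method.

**Comparison with NTDescent.** Algorithm 2 removes two logarithmic factors and the need for function values. On the other hand, NTDescent is parameter-free, and its bound does not depend explicitly on $k$.

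## 4 Theoretical analysis

No attempt is made to optimize the numerical constants.

**Theorem 1.** (Separable nonsmoothness) *Let $c=10^{-7}$, and assume the following.*

1. *$f(w)=h(w)+\sum_i\psi_i(w_i)$, where $h$ is $\mu$-strongly convex and $L$-smooth, and each $\psi_i$ is convex and $G$-Lipschitz. Let $w^*$ be the minimizer and $\kappa=L/\mu$.*
2. *$\alpha_1\ge\|w_1-w^*\|_\infty$ and $0<\delta_{\min}\le\delta_1/8$. Put $X=(G+\kappa\delta_1)/\delta_{\min}$.*
3. *$\beta_1,\beta_2\in[0,1)$, and there are positive integers $H,\tau$ with*
$$
\beta_1^H\le\frac{\eta L}{X},\qquad 1-\beta_2\le\frac1{1000H},\qquad \tau\ge\frac{4\log X}{1-\beta_2}.
$$
4. *The step size and the decay rate satisfy*
$$
0<\eta\le\frac{c}{H^2L}\min\Big\{\sqrt{\frac{1-\beta_2}{\tau n}},\ \frac1{\tau\kappa}\Big\},\qquad e^{-c\eta\mu/\tau}\le q<1.
$$

*Then Algorithm 1 satisfies*
$$
\|w_t-w^*\|\le\delta_t/\mu=\delta_1q^{t-1}/\mu \tag{1}
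$$
*for every $t$ with $\delta_t\ge\delta_{\min}$.*

The proof is in Appendix A. These conditions can be met for every $\beta_1<1$ and every accuracy $\varepsilon\le\alpha_1$. Put
$$
\ell=\log\big(2+n\kappa(G/\mu+\alpha_1)/\varepsilon\big),\qquad \delta_{\min}=\mu\varepsilon/2.
$$
Take the largest $\eta$ and the smallest $q$ allowed, with $\delta_1=\alpha_1/\eta$. Then $\log(X/(\eta L))=O(\ell+\log(H\tau))$. So we may take $H=\Theta(\ell)$, $1-\beta_2=1/(1000H)$ and $\tau=\Theta(\ell^2)$, with constants depending on $\beta_1$. Distance $\varepsilon$ is reached in
$$
O\big((\kappa\sqrt n+\kappa^2)\,\ell^7\big)
$$
steps. If $\beta_1=0$, we may take $H=1$, $\beta_2=0.999$ and $\tau=\Theta(\ell)$, which replaces $\ell^7$ by $\ell^3$.

Call $i$ a *kink coordinate* if $-\nabla_ih(w^*)$ lies in the interior of $\partial\psi_i(w_i^*)$.

**Corollary 1.** *In Theorem 1, let $\beta_1=0$ and let the oracle use one-sided derivatives of the $\psi_i$. Suppose that $\psi_i$ is affine near $w_i^*$ whenever $i$ is not a kink coordinate. If $\delta_{\min}$ is below a positive constant depending only on $f$, then (1) holds for all $t$. For all large $t$, the coordinates in adaptive mode are exactly the kink coordinates.*

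The proof is in Appendix B. For an $\ell_1$ penalty, the hypothesis on the $\psi_i$ is strict complementarity, and the switch recovers the support of $w^*$.

We now allow the ridge to be curved and arbitrarily oriented.

**Theorem 2.** (Curved ridges) *Let $\mathbb R^n=\mathcal U\oplus\mathcal V$ be an orthogonal decomposition with $\dim\mathcal V\le k$, where $k\ge1$. Let $G\ge\sigma>0$ and $L\ge\mu>0$, and let $\phi\ge0$ be nondecreasing with $\phi(r)\to0$ as $r\to0$. Suppose that the following hold for all $w$ near $w^*$ and all $g\in\partial f(w)$, where $u=(w-w^*)_{\mathcal U}$, $v=(w-w^*)_{\mathcal V}$ and $r=\|w-w^*\|$.*

1. *$\|g\|\le G$ and $\langle g,w-w^*\rangle\ge\sigma(\|v\|-r\phi(r))$.*
2. *$\|g_{\mathcal U}-Au-Q(g_{\mathcal V})u\|\le L(\|v\|+r\phi(r))$. Here $A$ is a fixed symmetric operator on $\mathcal U$ with $\mu I\preceq A\preceq LI$. The map $Q$ is a fixed linear map from $\mathcal V$ to operators on $\mathcal U$, with $\|Q(y)\|\le L\|y\|/G$.*

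*Put $\kappa=L/\mu$ and $\chi=\kappa(\kappa+G/\sigma)$. Choose $\bar R>0$ so that these assumptions hold for $r\le4\bar R$ and*
$$
\mu\bar R/G+4\phi(4\bar R)\le1/(2000\chi).
$$
*Let $T\ge10^{10}k\chi^2$ and $\eta=16/(\mu T)$. If $\|x_0-w^*\|\le R_0\le\bar R$, then Algorithm 2 satisfies*
$$
\|x_j-w^*\|\le2^{-j}R_0\qquad\text{for all }j. \tag{2}
$$
*At every step, $\|(B_t-\delta I)P_{\mathcal U}\|\le\delta/100$.*

The proof is in Appendix C. The last inequality says that the directions along the ridge stay essentially in SGD mode, although the algorithm does not know $\mathcal U$. The total cost is $O(k\chi^2\log(R_0/\varepsilon))$. Among bounds that do not depend on $n$, this dependence on $\varepsilon$ is optimal already for quadratics [5].

The map $Q$ describes the bending of the ridge. The next result connects the assumptions to the standard geometric ones.

**Corollary 2.** *Let $f$ be Lipschitz near $w^*$, and let $\mathcal M\ni w^*$ be a $C^2$ manifold of codimension at most $k$. Suppose that $f|_{\mathcal M}$ is $C^2$ and grows quadratically away from $w^*$. Suppose also that there are $\sigma,L_0>0$ such that*
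$$
\langle g,w-p\rangle\ge\sigma\|w-p\|,\qquad
\|P_{T_p\mathcal M}\,g-\nabla_{\mathcal M}f(p)\|\le L_0\|w-p\| \tag{3}
$$
*for all $w$ near $w^*$ and $g\in\partial f(w)$, where $p$ is the point of $\mathcal M$ nearest to $w$. Then the assumptions of Theorem 2 hold.*

The proof is in Appendix D. The inequalities (3) are the aiming condition and strong (a)-regularity. The hypotheses of Corollary 2 follow from the "typical structure" of Davis and Jiang [3, Section 3], which includes quadratic growth of $f$. They verify this structure in two cases:

- at every local minimizer of $f+\langle a,\cdot\rangle$, for almost every $a$, when $f$ is locally Lipschitz and semialgebraic;
- for sufficiently smooth, properly decomposable functions with strict complementarity and quadratic growth, including nondegenerate maxima of smooth functions.

**Corollary 3.** *Suppose that $f$ satisfies assumptions 1 and 2 of Theorem 2 and is convex. Let $R_0\ge\|x_0-w^*\|$ be arbitrary. Suppose that, on the ball of radius $4R_0$ about $w^*$, subgradients have norm at most $G_0$ and $f(w)-f(w^*)\ge\mu\|w-w^*\|^2$. If*
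$$
T\ge\max\{10^{10}k\chi^2,\ 7000\,G_0^2/(\mu\bar R)^2\},\qquad\eta=16/(\mu T),
$$
*then (2) holds.*

The proof is in Appendix E. For a convex function, local quadratic growth gives the required growth on any ball once $\mu$ is decreased. So, for every finite convex semialgebraic function and almost every linear perturbation that has a minimizer, a suitably tuned Algorithm 2 converges linearly from any given starting point.

## 5 Conclusion

A threshold on gradient differences lets one optimizer use a constant step size along a ridge and a geometrically decaying one across it. We proved that this gives geometric convergence for AGD on strongly convex problems with separable nonsmoothness. We also proved a locally linear rate, independent of $n$, for a full-matrix variant on typical curved ridges.

The second result concerns Algorithm 2. We have not proved it for the moving-average recursion. We also make no claim about noisy gradients, or that gradient differences are the only statistic able to drive the switch.

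# Appendix

## A Proof of Theorem 1

The value $f(w_t)$ can rise whenever a coordinate crosses a kink. We therefore measure progress at an auxiliary point $z_t$, which is dragged along by a box centered at $w_t$. This is a version of the play operator from hysteresis [20]. Oscillations inside the box do not move $z_t$.

Write
$$
\Delta_t=w_{t+1}-w_t,\qquad a_t=\frac{\alpha_t}{\sqrt{1-\beta_2}},\qquad
\omega_t=\frac1{1+\beta_2+\dots+\beta_2^{t-1}}\ge1-\beta_2.
$$
Then $\hat b_t=(1-\omega_t)\hat b_{t-1}+\omega_ts_t^2$ and $|\Delta_t|\le\eta|\hat m_t|$. The assumptions give $X\ge8$, $\tau\ge4000H$, $\eta\mu\le c$ and $q^{2\tau}\ge1/2$. The next two lemmas concern a single coordinate, whose index we omit.

**Lemma 1.** *If $|\Delta_t|\ge100Ha_t$, then $t>300H$ and $|w_t-w_{t-20H}|\ge10H|\Delta_t|$.*

*Proof.* We have $\hat m_t=\sum_{j\le t}s_j$ and $\hat b_t\ge(1-\beta_2)\beta_2^t\sum_{j\le t}s_j^2$. If $t\le300H$, then $\beta_2^t\ge0.7$, and Cauchy–Schwarz gives $|\Delta_t|\le a_t\sqrt{t/0.7}<100Ha_t$. Hence $t>300H$.

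By symmetry, assume $\Delta_t>0$. The effective step size $\min(\alpha_j/\hat b_j^{1/2},\eta)$ is at most $(1-\omega_j)^{-1/2}$ times the preceding one. Its product with $|s_j|$ is at most $a_j$. Since $\hat m_j=\hat m_{j-1}+s_j$,
$$
\max(\Delta_{j-1},0)\ge\sqrt{1-\omega_j}\,(\Delta_j-a_j).
$$
For $t-20H<j\le t$ we have $\omega_j\le1/(100H)$ and $a_j\le2a_t$. Iterating backwards, each of the $20H$ preceding steps is at least $0.9\Delta_t-40Ha_t\ge\Delta_t/2$. ∎

Call time $t$ *free* for the coordinate if $\hat b_t^{1/2}\le4\max(|\hat m_t|,\delta_t)$. At a free time,
$$
|\Delta_t|\ge\tfrac14\min(\eta|\hat m_t|,\alpha_t). \tag{4}
$$

**Lemma 2.** *Consider $\tau$ consecutive times. Suppose that $\hat b_t\le16X^2\delta_{\min}^2$ at the first of them, and that $\max(|\hat m_t|,\delta_t)\ge\delta_{\min}$ at the last. Then one of them is free.*

*Proof.* Suppose none is free. At each time after the first,
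$$
s_t^2\le2(\hat m_t^2+\hat m_{t-1}^2)\le(\hat b_t+\hat b_{t-1})/8,
$$
so $\hat b_t\le(1-3\omega_t/4)\hat b_{t-1}$. Since $(1-\beta_2)(\tau-1)\ge3\log X$, the last value is at most $16X^{-1/4}\delta_{\min}^2$. The last time is then free, a contradiction. ∎

**The auxiliary sequence.** Set
$$
\theta=\frac{\eta\mu}{256},\qquad\lambda=\frac{10^4\tau L^2}{\mu},\qquad\bar\rho_t=200H^2a_t.
$$
We construct a point $z_t$, radii $\rho_t\ge\bar\rho_t\mathbf 1$ and slacks $\xi_t\ge0$ such that
$$
|z_t-w_t|\le\rho_t+\xi_t. \tag{5}
$$
Start from $(z_1,\rho_1,\xi_1)=(w^*,\bar\rho_1\mathbf 1,0)$, and divide time into blocks of $\tau$ steps. There are two operations.

*Contraction.* At the first time $t$ of a block, the slack is zero, as we verify below. Set
$$
\xi_t=\theta(\rho_t-\bar\rho_t\mathbf 1+|z_t-w^*|),
$$
and then replace $(z_t,\rho_t)$ by $(1-\theta)(z_t,\rho_t)+\theta(w^*,\bar\rho_t\mathbf 1)$.

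*Step.* Set $\xi_{t+1,i}=0$ if $t$ is free for $i$, and $\xi_{t+1,i}=\xi_{t,i}$ otherwise. Let $z_{t+1}$ be the projection of $z_t$ onto the box with center $w_{t+1}$ and radii $\rho_t+\xi_{t+1}$. Define
$$
D_t=z_{t+1}-z_t,\qquad\zeta_t=\xi_t-\xi_{t+1},\qquad\rho_{t+1}=\max(\rho_t,20H|D_t|).
$$

Both operations preserve (5) and $\rho_t\ge\bar\rho_t\mathbf 1$. Put
$$
\Phi_t=f(z_t)-f(w^*)+\lambda\|\rho_t\|^2,\qquad\bar\Phi_t=\lambda n\bar\rho_t^2.
$$
We prove by induction that, as long as $\delta_t\ge\delta_{\min}$,
$$
\Phi_t\le4\bar\Phi_t,\qquad\|\xi_t\|_\infty\le\alpha_t/4. \tag{6}
$$

**Consequences of (6).** We have $\xi_t\le\rho_t/100$. By strong convexity and assumption 4,
$$
\|z_t-w^*\|+\|w_t-z_t\|\le\sqrt{2\Phi_t/\mu}+1.01\|\rho_t\|\le290\kappa\sqrt{\tau n}\,\bar\rho_t\le\delta_t/\mu. \tag{7}
$$
This implies (1). It also gives $\|g_t\|_\infty\le2G+\kappa\delta_1\le2X\delta_{\min}$, and hence $\hat b_t\le16X^2\delta_{\min}^2$. By Lemma 2, each completed block contains a free time for every coordinate. The slack is therefore zero when the next block begins.

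**The box contains the recent iterates.** We claim that
$$
|\Delta_t|\le\rho_t/(2H). \tag{8}
$$
If this fails in coordinate $i$, Lemma 1 gives $|w_{t,i}-w_{t-20H,i}|>5\rho_{t,i}$.

These $20H$ steps contain at most one contraction, so all radii of coordinate $i$ during them are at most $1.01\rho_{t,i}$. By the update rule for $\rho$, the projections move $z_i$ by at most $1.01\rho_{t,i}$ in total. A contraction moves it by at most the new slack, which is below $0.02\rho_{t,i}$. At each endpoint, $|z_i-w_i|\le1.03\rho_{t,i}$. Thus $|w_{t,i}-w_{t-20H,i}|<4\rho_{t,i}$, a contradiction.

By (8), the box used in step $t$ contains every $w_j$ with $t-H<j\le t$. For these $j$ we also have $|z_t-w_j|\le2\rho_t$.

**The cost of one step.** Write $g_j=\nabla h(w_j)+p_j$ with $p_{j,i}\in\partial\psi_i(w_{j,i})$. For $t-H<j\le t$, the projection $z_{t+1,i}$ lies between $z_{t,i}$ and $w_{j,i}$. Convexity gives
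$$
\psi_i(z_{t+1,i})-\psi_i(z_{t,i})\le p_{j,i}D_{t,i}.
$$
For older $j$, the same inequality holds with an extra term $2G|D_{t,i}|$, and (7) gives $\|z_t-w_j\|\le2\delta_1/\mu$.

The vector $\hat m_t$ is a convex combination of the $g_j$ in which the older indices have total weight at most $\beta_1^H$. Average the inequalities with these weights and use the smoothness of $h$. Since
$$
2\beta_1^H(G\sqrt n+\kappa\delta_1)\le2\sqrt n\,L\eta\delta_{\min}\le L\|\rho_t\|, \tag{9}
$$
we obtain
$$
f(z_{t+1})-f(z_t)\le\langle\hat m_t,D_t\rangle+3L\|\rho_t\|\|D_t\|+\tfrac L2\|D_t\|^2. \tag{10}
$$

Next we show that, in every coordinate,
$$
\eta\hat m_tD_t\le-D_t^2+4\zeta_t|D_t|. \tag{11}
$$
We may assume $D_t\ne0$. By (5), the projection satisfies $|D_t|\le\operatorname{sign}(D_t)\Delta_t+\zeta_t$.

- If $\hat m_tD_t\le0$, then $|D_t|\le\eta|\hat m_t|+\zeta_t$, which gives (11).
- If $\hat m_tD_t>0$, then $|D_t|+|\Delta_t|\le\zeta_t$. Hence $t$ is free and $|\Delta_t|<\alpha_t/4$. By (4), $\eta|\hat m_t|\le4|\Delta_t|$. Therefore $\eta|\hat m_t|+|D_t|\le4\zeta_t$, which again gives (11).

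Enlarging the radii adds at most $400H^2\lambda\|D_t\|^2$ to $\Phi$. Assumption 4 gives $L/2+400H^2\lambda\le1/(2\eta)$. Combining (10) and (11),
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t
&\le\Big(3L\|\rho_t\|+\frac{4\|\zeta_t\|}\eta\Big)\|D_t\|-\frac{\|D_t\|^2}{2\eta}\\
&\le9\eta L^2\|\rho_t\|^2+\frac{16}\eta\|\zeta_t\|^2
\le\frac{\theta}{4\tau}\Phi_t+\frac{16}\eta\|\zeta_t\|^2.
\end{aligned} \tag{12}
$$

**One block.** Let a block start at $t_0$ with $\Phi_{t_0}\le4\bar\Phi_{t_0}$. Since $\Phi$ is convex in $(z,\rho)$, the contraction leaves it at most $(4-3\theta)\bar\Phi_{t_0}$. In terms of the values of $z$ and $\rho$ before the contraction, the new slack satisfies
$$
\|\xi_{t_0}\|^2\le2\theta^2\big(\|\rho\|^2+\|z-w^*\|^2\big)\le16\theta^2\bar\Phi_{t_0}/\mu.
$$
This gives $\|\xi_{t_0}\|\le400c\,\alpha_{t_0}\le\alpha_{t_0}/8$. The second part of (6) therefore holds throughout the block.

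Each coordinate gives up its slack at most once per block, so
$$
\frac{16}\eta\sum_t\|\zeta_t\|^2\le\frac{16}\eta\|\xi_{t_0}\|^2\le\theta\bar\Phi_{t_0}.
$$
Iterating (12), for $t_0\le t\le t_0+\tau$ we get
$$
\Phi_t\le e^{\theta/4}(4-2\theta)\bar\Phi_{t_0}\le4e^{-\theta/4}\bar\Phi_{t_0}\le4q^{2\tau}\bar\Phi_{t_0}\le4\bar\Phi_t.
$$
This closes the induction. ∎

## B Proof of Corollary 1

Choose $\varrho,\nu>0$ with the following property. Within distance $\varrho$ of $w^*$, the oracle returns $|g_i|\ge\nu$ on every kink coordinate, and every other $\psi_i$ is affine. This is possible because a one-sided derivative of $\psi_i$ never lies in the interior of $\partial\psi_i(w_i^*)$.

Let $\delta_{\min}\le\min(\nu,\mu\varrho/8)$, and let $t_1$ be the first time with $\delta_t\le8\delta_{\min}$. Then $\delta_{t_1}\ge4\delta_{\min}$, and $\delta_t\ge\delta_{\min}$ up to time $t_1+2\tau$.

When $\beta_1=0$, the left side of (9) vanishes. The induction in Appendix A then continues as long as every block has a free time for every coordinate. While it continues, (1) gives $\|w_t-w^*\|\le\varrho$ for $t\ge t_1$.

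For a kink coordinate, $|\hat m_{t,i}|=|g_{t,i}|\ge\delta_{\min}$ after time $t_1$. Lemma 2 supplies the free times.

For any other coordinate and $t>t_1$, (6), (8) and assumption 4 give
$$
|s_{t,i}|\le L\|\Delta_{t-1}\|\le L\sqrt n\,\bar\rho_{t-1}\le\delta_t/2.
$$
Put $Y_t=\hat b_{t,i}/\delta_t^2$. Since $q^{-2}\le1+\omega_t/4$,
$$
Y_t-\tfrac13\le(1-\tfrac34\omega_t)(Y_{t-1}-\tfrac13).
$$
As $Y_{t_1}\le X^2$, we get $Y_t\le1/3+1/X<1$ for $t\ge t_1+\tau$. The coordinate is then in SGD mode, and every such time is free.

Every block either ends by time $t_1+2\tau$ or starts after time $t_1+\tau$. The induction therefore continues forever, and (1) holds for all $t$.

Finally, a kink coordinate in SGD mode would move by at least $\eta\nu$. This is impossible for large $t$, since $\Delta_t\to0$. ∎

## C Proof of Theorem 2

Translate so that $w^*=0$. Consider one stage with center $x$, where $\|x\|\le R\le\bar R$. It suffices to show that the next center has norm at most $R/2$. All iterates satisfy $\|w_t\|\le4R$. Write $w_t=u_t+v_t$ with $u_t\in\mathcal U$ and $v_t\in\mathcal V$. Put $B_0=\delta I$ and $\Gamma=\operatorname{tr}(B_T-\delta I)$.

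**Lemma 3.** *For every $t\le T$ and every $z$ with $\|z-x\|\le3R$,*
$$
\sum_{l\le t}\langle g_l,w_l-z\rangle\le\frac{\|z-x\|^2}{2R}(\delta+\Gamma)+19R\Gamma.
$$

*Proof.* Let $J_l(w)=\langle\bar g_l,w\rangle+\|w-x\|_{B_l}^2/(2R)$. Let $y_l$ minimize $J_l$ on the ball, and put $d_l=w_l-y_l$. The square root is operator monotone, so $B_l\succeq B_{l-1}$. Since $w_l$ minimizes $J_{l-1}+\langle g_{l-1},\cdot\rangle$ on the ball,
$$
\begin{aligned}
J_l(y_l)&\ge J_{l-1}(y_l)+\langle g_{l-1},y_l\rangle+\langle s_l,y_l\rangle\\
&\ge J_{l-1}(y_{l-1})+\langle g_l,w_l\rangle-\langle s_l,d_l\rangle+\frac{\|d_l\|^2_{B_{l-1}}}{2R}.
\end{aligned}
$$
Concavity of $M\mapsto\operatorname{tr}M^{1/2}$ gives $\|s_l\|^2_{B_l^{-1}}\le2\operatorname{tr}(B_l-B_{l-1})$. As $\|d_l\|\le6R$,
$$
\langle s_l,d_l\rangle-\frac{\|d_l\|^2_{B_{l-1}}}{2R}
\le\frac R2\|s_l\|^2_{B_l^{-1}}+\frac{\|d_l\|^2_{B_l-B_{l-1}}}{2R}
\le19R\operatorname{tr}(B_l-B_{l-1}).
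$$
Sum over $l$, and use $J_0(y_0)=0$, $J_t(y_t)\le J_t(z)$ and $\|B_t\|\le\delta+\Gamma$. ∎

Define
$$
\gamma=\mu R/G+4\phi(4R)+48\sqrt{k/T}.
$$
The choices of $\bar R$ and $T$ give $\gamma\chi\le10^{-3}$. We also have $\delta=\mu RT/16$ and $\eta L\le1$.

**The preconditioner.** Assumption 2 gives $\|(g_t)_{\mathcal U}\|\le10LR$. Let $S_t=\sum_{l\le t}s_ls_l^T$. Since $(B_t-\delta I)^2\preceq B_t^2-\delta^2I=S_t$,
$$
\|(B_t-\delta I)P_{\mathcal U}\|\le\Big(\sum_{l\le t}\|(s_l)_{\mathcal U}\|^2\Big)^{1/2}\le20LR\sqrt T\le\delta/100. \tag{13}
$$
For a unit vector $e$,
$$
e^T(B_T-\delta I)e\le\sqrt{\delta^2+e^TS_Te}-\delta\le\min\Big\{\sqrt{e^TS_Te},\ \frac{e^TS_Te}{2\delta}\Big\}. \tag{14}
$$
Apply the first bound to an orthonormal basis of $\mathcal V$ and the second to one of $\mathcal U$. This gives
$$
\Gamma\le2G\sqrt{kT}+3200\kappa LR.
$$

**Motion across the ridge.** Apply Lemma 3 with $z=-2R\bar g_t/\|\bar g_t\|$, or with $z=0$ if $\bar g_t=0$. By assumption 1,
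$$
\sigma\sum_{l\le t}\|v_l\|+2R\|\bar g_t\|\le5R\delta+24R\Gamma+4\sigma RT\phi(4R)\le\gamma GRT.
$$
Consequently,
$$
\sum_{t\le T}\|v_t\|\le\gamma RT\,G/\sigma,\qquad\max_{t\le T}\|\bar g_t\|\le\gamma GT/2. \tag{15}
$$

**Motion along the ridge.** Regret does not control $u_t$, whose contribution is only of order $R^2$. We use the optimality condition of the update instead. For some $\lambda_t\ge0$, which vanishes unless $\|w_{t+1}-x\|=3R$,
$$
(B_t+\lambda_tI)(w_{t+1}-x)=-R(\bar g_t+g_t).
$$
Define $z_t=(x-\eta\bar g_{t-1})_{\mathcal U}$. Projecting onto $\mathcal U$, dividing by $\delta$ and using (13) gives
$$
(1+\lambda_t/\delta)(u_{t+1}-x_{\mathcal U})=z_{t+1}+e_{t+1}-x_{\mathcal U}, \tag{16}
$$
where $\|e_{t+1}\|\le70\eta LR\sqrt T\le24\kappa\gamma R\le0.012R$.

We claim that $\|z_t\|\le1.25R$ implies
$$
\|u_t-z_t\|\le24\kappa\gamma R+2\|v_t\|. \tag{17}
$$
This is immediate if $t=1$ or $\lambda_{t-1}=0$. Otherwise, (16) shows that $u_t$ is a convex combination of $x_{\mathcal U}$ and $z_t+e_t$, so $\|u_t\|\le1.27R$. The constraint is active, so $\|w_t\|\ge2R$, and hence $\|v_t\|\ge1.5R$. Thus $\|u_t-z_t\|\le2.52R\le2\|v_t\|$.

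We now prove $\|z_t\|\le1.25R$ by induction. Suppose it holds up to time $t$. By (17) and assumption 2,
$$
z_{t+1}=z_t-\eta(g_t)_{\mathcal U}=z_t-\eta Az_t-\eta Q\big((g_t)_{\mathcal V}\big)z_t-\eta r_t,
$$
where $\|r_t\|\le49L\kappa\gamma R+5L\|v_t\|$.

The term containing $Q$ is not small at any single step, but (15) bounds the partial sums of the subgradients. To use this, put
$$
Q_t=\eta Q\big((\bar g_t)_{\mathcal V}\big),\qquad\tilde z_t=(I+Q_{t-1})z_t.
$$
By (15), $\|Q_t\|\le8\kappa\gamma\le0.004$. Linearity of $Q$ gives the identity
$$
\tilde z_{t+1}=(I-\eta A)\tilde z_t+\eta AQ_{t-1}z_t-\eta Q_t(g_t)_{\mathcal U}-\eta r_t.
$$
Therefore
$$
\|\tilde z_{t+1}\|\le(1-\eta\mu)\|\tilde z_t\|+139\eta L\kappa\gamma R+5\eta L\|v_t\|.
$$
Unrolling this recursion and using (15),
$$
\|\tilde z_{t+1}\|\le\Big((1-\eta\mu)^t+139\kappa^2\gamma+80\kappa\gamma\frac G\sigma\Big)R\le\big(e^{-16t/T}+0.139\big)R.
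$$
Since $\|z_{t+1}\|\le\|\tilde z_{t+1}\|/0.996$, the induction closes. The same bound gives $\|z_t\|\le0.15R$ for $t>T/2$.

**The next center.** By (17) and (15), its norm is at most
$$
\frac2T\sum_{t>T/2}\big(0.15R+0.012R+3\|v_t\|\big)\le0.162R+6\gamma RG/\sigma\le R/2.
$$
Induction over the stages proves (2). The last assertion of the theorem is (13). ∎

## D Proof of Corollary 2

Let $w^*=0$, $\mathcal U=T_0\mathcal M$ and $\mathcal V=\mathcal U^\perp$. Near the origin, $\mathcal M=\{u+N(u)\}$ for a $C^2$ map $N:\mathcal U\to\mathcal V$ with $N(0)=0$ and $DN(0)=0$. Put $F(u)=f(u+N(u))$. Quadratic growth gives $\nabla F(0)=0$ and $A:=\nabla^2F(0)\succ0$.

Let $w=u+v$ have norm $r$, and let $p=u'+N(u')$ be its nearest point in $\mathcal M$. Then $\|p\|\le2r$. Since $w-p$ is normal to $\mathcal M$ at $p$,
$$
u-u'=-DN(u')^T\big(v-N(u')\big)=O(r^2).
$$
Hence $w-p=v+O(r^2)$.

Test the second inequality of (3) against the tangent vectors $e+DN(u')e$, for $e\in\mathcal U$. This yields
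$$
\|g_{\mathcal U}+DN(u')^Tg_{\mathcal V}-\nabla F(u')\|\le(1+O(r))L_0\|w-p\|.
$$
Expand $DN$ and $\nabla F$ to first order at the origin. We obtain assumption 2 with $Q(y)=-\nabla^2\langle y,N\rangle(0)$ and a sufficiently large $L$.

In particular, $g_{\mathcal U}=O(r)$. The first inequality of (3) now gives
$$
\langle g,w\rangle=\langle g,w-p\rangle+\langle g_{\mathcal U},u'\rangle+\langle g_{\mathcal V},N(u')\rangle\ge\sigma\|v\|-O(r^2).
$$
This is assumption 1, where $G\ge\sigma$ is any local Lipschitz constant. ∎

## E Proof of Corollary 3

Let $w^*=0$. Theorem 2 covers the stages with $R\le\bar R$, so consider a stage with $R>\bar R$ and $\|x_j\|\le R$. Lemma 3 holds for any sequence of subgradients. By (14), $\Gamma\le2G_0^2T/\delta$.

Convexity and quadratic growth give $\mu\|w_t\|^2\le\langle g_t,w_t\rangle$. Applying Lemma 3 with $z=0$,
$$
\mu\sum_{t\le T}\|w_t\|^2\le\frac{R\delta}2+20R\Gamma\le\frac{\mu R^2T}{32}+\frac{640G_0^2}\mu.
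$$
By Jensen's inequality and the choice of $T$,
$$
\|x_{j+1}\|^2\le\frac{R^2}{16}+\frac{1280G_0^2}{\mu^2T}\le\frac{R^2}4.
$$
Thus (2) holds at every stage. ∎
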